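\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}
\biboptions{authoryear}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\bs}{\mathbf{s}}
\renewcommand{\qed}{\hfill\mbox{$\blacksquare$}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defin}[teo]{Definition}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{#1.}\ }{\qed\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Linear impulsive systems that separate average dwell time\\ from eventually uniformly bounded impulse frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study whether input-to-state stability (ISS) results for eventually uniformly bounded impulse frequency extend to the critical frequency, where their Lyapunov inequality becomes an equality. We construct a linear time-invariant system in dimension four that is exponentially ISS under a given average dwell time, for every chatter bound. It nevertheless has an unbounded zero-input solution for a sequence whose impulse frequency converges uniformly to the reciprocal of that dwell time. In dimension eight, every concave, unbounded and sublinear function of elapsed time is, asymptotically and up to absolute constant factors, the number of surplus impulses that some such system tolerates. Hence no countable collection of uniform families of sequences suffices to test stability at the critical frequency, and the ISS gain of a fixed linear system can grow arbitrarily fast with the chatter bound. For linear time-invariant systems of dimension at most two, we prove that the gap does not occur. All results also hold for lower frequency bounds and reverse average dwell time. Dimension three is left open.
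\end{abstract}

\end{frontmatter}

\section{Introduction}

The state of an impulsive system follows a differential equation and is reset at the instants of an impulse-time sequence \citep{SP95}. When one of these two mechanisms is stabilizing and the other is not, stability depends on how often the resets occur. A stability theorem is therefore as useful as the class of sequences that it covers.

For input-to-state stability (ISS) \citep{Son89}, the standard classes are those of average and reverse average dwell time \citep{HM99,HLT08}. They allow the number of impulses in an interval to exceed, or to fall short of, its nominal value by a constant called the chatter bound. Later work considered generalized average dwell time \citep{DM13}, impulses in prescribed time windows \citep{FB19b}, and uniformly convergent impulse frequency \citep{FB19a}. \citet{MHF} introduced the sequences whose impulse frequency (i.f.) is eventually uniformly bounded, above or below, by a number $\rho$. They proved ISS over all uniform subsets of these classes, provided that the rates of a Lyapunov function satisfy a strict inequality involving $\rho$.

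These classes contain sequences that have average dwell time $1/\rho$ for no chatter bound \citep[Example~3.7]{MHF}. On the other hand, each uniform subset lies in an average dwell-time class once $\rho$ is slightly relaxed \citep[Lemma~3.6]{MHF}, and a strict inequality leaves room for this. Only a system at its critical frequency can thus tell the two kinds of classes apart. The strict inequality cannot simply be replaced by an equality, as scalar systems with periodic impulses show. A natural improvement would be to allow equality for systems already known to be exponentially stable at the critical average dwell time for every chatter bound. We ask whether this is possible for linear time-invariant systems.

The closest earlier examples concern switched systems. \citet{DT24} gave a linear system that is stable with chatter bound one and unstable with chatter bound two. The finiteness conjecture for matrix products was disproved by \citet{BM02}. Their worst sequences are Sturmian, so their symbol counts stay within a constant of the nominal values. \citet{HMS13} obtained worst sequences of arbitrarily high polynomial complexity, and \citet{Mor21} obtained highly irregular trajectory growth under arbitrary switching. In continuous time, stability under all periodic switching laws does not imply stability under arbitrary switching in dimension four \citep{Mor25}; see \citet{BM26} for lower dimensions. These works do not compare bounded with unbounded deviations of the number of impulses. To do so one must establish stability for all sequences with bounded deviation, which form a much larger set than the periodic or Sturmian ones.

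We show that the proposed improvement is false in dimension four (Theorem~\ref{thm:four}). In dimension eight we realize every concave, unbounded and sublinear order of deviation as the stability threshold of a linear system (Theorem~\ref{thm:eight}). The improvement therefore remains false if stability is assumed over any prescribed countable collection of uniform subsets (Corollary~\ref{cor:main}). In dimensions one and two the improvement is true, and no Lyapunov function need be assumed (Theorem~\ref{thm:plane}). We know of no earlier linear time-invariant system that separates the two kinds of classes.

Section~\ref{sec:basic} fixes the system and the stability notion, and Section~\ref{sec:classes} describes the classes of sequences through a single function. The results are stated and proved in Section~\ref{sec:main}. Sections~\ref{sec:examples} and~\ref{sec:concl} contain examples and conclusions.

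\section{Basic definitions}\label{sec:basic}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced operator norm. The space $\CC^m$ is identified with $\R^{2m}$, and transposes refer to the real inner product. For $a\in\R$, $\{a\}$ is the fractional part of $a$ and $\langle a\rangle$ is its distance to $\Z$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. A \emph{modulus} is a continuous, concave, nondecreasing and unbounded function $\omega:\R_{\ge0}\to[1,\infty)$ with $\omega(t)=o(t)$ as $t\to\infty$. For a modulus, $\omega(t)/t$ is nonincreasing.

\subsection{The system}

Let $\Gamma$ be the set of finite or infinite strictly increasing sequences $\gamma=\{\tau_k\}\subset(0,\infty)$ without finite limit points. The differences $\tau_{k+1}-\tau_k$ are the dwell times of $\gamma$, and $n^\gamma_{(s,t]}$ is the number of its elements in $(s,t]$. For $A,J\in\R^{d\times d}$ we consider
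\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+u(t)\quad (t\notin\gamma),\qquad x(t)=Jx(t^-)+u(t)\quad (t\in\gamma).
\end{equation}
Solutions are right-continuous, and inputs are measurable and locally essentially bounded. The zero-input transition matrix $\Phi_\gamma(t,s)$ accounts for the impulses in $(s,t]$. We write $\|u_I\|_\gamma$ for the larger of the essential supremum of $|u|$ on $I$ and the supremum of $|u|$ on $I\cap\gamma$.

\subsection{Input-to-state stability}

\begin{defin}[\citealp{MHF}]
System \eqref{eq:sys} is strongly ISS over $\Sc\subset\Gamma$ if there are $\beta\in\mathcal{KL}$ and a gain $\chi\in\mathcal K_\infty$ such that
\[
|x(t)|\le\beta\big(|x(s)|,\,t-s+n^\gamma_{(s,t]}\big)+\chi\big(\|u_{(s,t]}\|_\gamma\big)
\]
for all $\gamma\in\Sc$, all inputs, all $t\ge s\ge0$ and all solutions starting at time $s$.
\end{defin}

We call $t-s+n^\gamma_{(s,t]}$ the hybrid length of $(s,t]$. The following standard fact shows that, for \eqref{eq:sys}, strong ISS is always exponential.

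\begin{lem}\label{lem:exp}
The following are equivalent.
\begin{enumerate}[i)]
\item System \eqref{eq:sys} is strongly ISS over $\Sc$.
\item There is $T>0$ such that $\|\Phi_\gamma(t,s)\|\le1/2$ whenever $\gamma\in\Sc$ and $(s,t]$ has hybrid length at least $T$.
\item There are $M,\lambda>0$ such that $\|\Phi_\gamma(t,s)\|\le M\exp(-\lambda(t-s+n^\gamma_{(s,t]}))$ for all $\gamma\in\Sc$ and $t\ge s\ge0$.
\end{enumerate}
\end{lem}
\begin{pf}
Setting $u=0$ in i) gives ii). Given ii), cut $(s,t]$ into intervals of hybrid length between $T$ and $T+1$ and a remainder of hybrid length less than $T$. The transition matrix over the remainder is uniformly bounded, so iii) holds. Given iii), variation of constants yields i) with $\beta(r,t)=Mre^{-\lambda t}$ and $\chi(r)=M\big(\lambda^{-1}+(1-e^{-\lambda})^{-1}\big)r$.
\end{pf}

\section{Classes of impulse-time sequences}\label{sec:classes}

\subsection{Upper and lower bounds}

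Let $\rho>0$. We treat upper and lower bounds together by means of a sign $\sigma\in\{+,-\}$. For $N\in\N$, define
\[
\Ac^\sigma(N,\rho)=\big\{\gamma\in\Gamma:\ \sigma\big(n^\gamma_{(s,s+t]}-\rho t\big)\le N\ \text{ for all }s,t\ge0\big\}.
\]
This is the class with chatter bound $N$ and average ($\sigma=+$) or reverse average ($\sigma=-$) dwell time $1/\rho$.

Let $\Fc^\sigma(\rho)$ consist of the sequences $\gamma$ such that, for each $\varepsilon>0$, there is $T>0$ with
\begin{equation}\label{eq:freq}
\sigma\big(n^\gamma_{(s,s+t]}-\rho t\big)\le\varepsilon t\qquad\text{for all }s\ge0,\ t\ge T.
\end{equation}
These are the classes $\bar\Sc(\rho)$ and $\underline\Sc(\rho)$ of \citet{MHF}. As in that paper, $\Sc\subset\Fc^\sigma(\rho)$ is a \emph{uniform subset} if $T$ can be chosen independently of $\gamma\in\Sc$. The set $\Fc(\rho)=\Fc^+(\rho)\cap\Fc^-(\rho)$ consists of the sequences whose i.f. converges to $\rho$ uniformly in the initial time.

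\subsection{Excess and relationships}

\begin{defin}
The excess of a nonempty $\Sc\subset\Gamma$ with respect to $\rho$ is the nonnegative, nondecreasing function
\[
E^\sigma_\Sc(t)=\sup\big\{\sigma\big(n^\gamma_{(s,s+r]}-\rho r\big):\ \gamma\in\Sc,\ s\ge0,\ 0\le r\le t\big\}.
\]
We write $E^\sigma_\gamma$ when $\Sc=\{\gamma\}$.
\end{defin}

Thus $E^\sigma_\Sc$ is bounded if and only if $\Sc\subset\Ac^\sigma(N,\rho)$ for some $N$.

\begin{lem}\label{lem:classes}
\begin{enumerate}[i)]
\item $\Sc$ is a uniform subset of $\Fc^\sigma(\rho)$ if and only if $E^\sigma_\Sc(t)=o(t)$.
\item If $\Sc_1,\Sc_2,\dots$ are uniform subsets of $\Fc^\sigma(\rho)$, there is a modulus $\omega$ with $E^\sigma_{\Sc_i}=o(\omega)$ for every $i$.
\item Let $\Sc$ be a uniform subset of $\Fc^\sigma(\rho)$. Let $\Lambda$ be a linear form that is negative at all nonzero points of the cone $\{(t,n)\in\R_{\ge0}^2:\sigma(n-\rho t)\le0\}$. Then there are $M,\lambda>0$ such that $\Lambda(t,n)\le M-\lambda(t+n)$ whenever $n=n^\gamma_{(s,s+t]}$ with $\gamma\in\Sc$.
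\end{enumerate}
\end{lem}
\begin{pf}
i) If \eqref{eq:freq} holds throughout $\Sc$, then $\sigma(n^\gamma_{(s,s+r]}-\rho r)\le(\rho+\varepsilon)T$ for $r<T$. Hence $E^\sigma_\Sc(t)\le\varepsilon t+(\rho+\varepsilon)T$. The converse is immediate.

ii) The functions $F_i(t)=\big(t(1+E^\sigma_{\Sc_i}(t))\big)^{1/2}$ are nondecreasing and $o(t)$, and $E^\sigma_{\Sc_i}=o(F_i)$. Choose $T_k\ge k$ so that $F_i(t)\le t/k$ for $i\le k$ and $t\ge T_k$. Then $\omega(t)=\inf_{k\ge1}(t/k+T_k)$ is a modulus, and $F_i\le\omega$ on $[T_i,\infty)$.

iii) By continuity and homogeneity, there is $\lambda>0$ such that $\Lambda(t,n)\le-\lambda(t+n)$ whenever $t,n\ge0$ and $\sigma(n-\rho t)\le\lambda(t+n)$. By i), the pairs in question meet this condition when $t+n$ is large. The remaining pairs form a bounded set.
\end{pf}

\section{ISS at the critical i.f.}\label{sec:main}

\subsection{Main results}

Our examples have the form
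\begin{equation}\label{eq:crit}
A=\Omega-2cI,\qquad J=e^cH,\qquad \Omega^\top=-\Omega,\quad \|H\|\le1,\quad c\ne0 .
\end{equation}
For these systems, $\sigma$ always denotes the sign of $c$, and excesses are taken with respect to $\rho=2$. Other values of $\rho$ are obtained by rescaling time.

Under zero input, $|x|$ is a Lyapunov function candidate in the sense of \citet{MHF}, with rates $\varphi(r)=2cr$ and $\psi(r)=e^cr$ and weight $p\equiv1$. Since $\int_a^{\psi(a)}dr/\varphi(r)=1/2$, the two main theorems of that paper apply for $\theta>1/2$ when $c>0$ and for $\theta<1/2$ when $c<0$. Together with Lemma~\ref{lem:exp}, they give strong ISS over every uniform subset of $\Fc^\sigma(1/\theta)$. The first frequency that they do not reach is $2$.

\begin{teo}\label{thm:four}
Let $\alpha$ be irrational and $c\neq 0$. On $\CC^2=\R^4$, consider \eqref{eq:sys} and \eqref{eq:crit} with
\[
\Omega(y,z)=(0,2\pi iz),\qquad H(y,z)=(w,\bar w),\quad w=\tfrac12e^{i\pi\alpha}(y+z).
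\]
\begin{enumerate}[a)]
\item The system is strongly ISS over $\Ac^\sigma(N,2)$ for every $N\in\N$.
\item For some $\gamma\in\Fc(2)$, it has an unbounded zero-input solution.
\end{enumerate}
\end{teo}

By Lemma~\ref{lem:classes}, average dwell time and eventually uniformly bounded i.f. are the two ends of a scale that runs from bounded to sublinear excess. The next theorem places a stability threshold at any prescribed modulus on this scale.

\begin{teo}\label{thm:eight}
For every modulus $\omega$ there are $\Omega,H\in\R^{8\times8}$ as in \eqref{eq:crit} such that the following hold for every $c\ne0$.
\begin{enumerate}[a)]
\item The system is strongly ISS over every $\Sc$ with $E^\sigma_\Sc(t)\le\omega(t)/6$ for all large $t$.
\item It has an unbounded zero-input solution for a sequence $\gamma\in\Fc(2)$ that has all dwell times in $[1/3,2/3]$ and satisfies $E^\pm_\gamma(t)\le150\,\omega(t)$ for $t\ge1$.
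\end{enumerate}
\end{teo}

The bound on the dwell times in b) shows that the instability does not come from clusters of impulses or from long pauses.

\begin{cor}\label{cor:main}
Let $c\ne0$.
\begin{enumerate}[a)]
\item Given countably many uniform subsets of $\Fc^\sigma(2)$, some system of the form \eqref{eq:crit} in $\R^8$ is strongly ISS over each of them and has an unbounded zero-input solution for some $\gamma\in\Fc(2)$.
\item Given $G:\N\to\R_{>0}$, some system of the form \eqref{eq:crit} in $\R^8$ is strongly ISS over every $\Ac^\sigma(N,2)$, while for all large $N$ every gain $\chi$ valid over $\Ac^\sigma(N,2)$ satisfies $\chi(1)\ge G(N)$.
\end{enumerate}
\end{cor}

In low dimension the critical frequency can be reached.

\begin{teo}\label{thm:plane}
Let $d\le2$, $A,J\in\R^{d\times d}$, $\rho>0$ and $\sigma\in\{+,-\}$. If \eqref{eq:sys} is strongly ISS over $\Ac^\sigma(N,\rho)$ for every $N\in\N$, then it is strongly ISS over every uniform subset of $\Fc^\sigma(\rho)$.
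\end{teo}

The hypothesis of Theorem~\ref{thm:plane} does not imply any margin in $\rho$; see Section~\ref{sec:ex-plane}.

\subsection{Proof technique}

We design $H$ so that it preserves the norm of the state only when the dwell times follow an irrational rotation, up to adding nonnegative integers. A sequence with small excess cannot follow the rotation for long. It must regularly either lose norm or wait for an extra unit of time, and we show that both alternatives lead to exponential decay.

Let $R$ be an orthogonal map of $\CC^m$, and let $L:\CC^m\to\CC^m$ be real-linear with $\|L\|<1$. Then $Q=(I-L^\top L)^{1/2}$ is invertible, and
\[
B_-v=(Qv,Lv),\qquad B_+v=(Qv,\overline{Lv})
\]
are isometric embeddings of $\CC^m$ into $\CC^m\times\CC^m=\R^{4m}$. Define
\begin{equation}\label{eq:constr}
\Omega(y,z)=(0,2\pi iz),\qquad H=B_+RB_-^\top,\qquad K(s)=RB_-^\top e^{\Omega s}B_+ .
\end{equation}
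We have $\|H\|\le1$, $\|K(s)\|\le1$ and $He^{\Omega s}B_+=B_+K(s)$. For $\bs=(s_0,\dots,s_{k-1})\in\R_{\ge0}^k$, put $K(\bs)=K(s_{k-1})\cdots K(s_0)$. We call $\bs$ \emph{lossless} if $\|K(\bs)\|=1$.

Fix an irrational $\alpha$. We use two instances of \eqref{eq:constr}, each with an associated curve $v(\vartheta)$ and a $1$-periodic function $g$ of zero mean. For $m=1$,
\begin{equation}\label{eq:m1}
Rv=e^{i\pi\alpha}v,\qquad Lv=v/\sqrt2,\qquad v(\vartheta)=e^{i\pi\vartheta},\qquad g(\vartheta)=\{\vartheta\}-\tfrac12 .
\end{equation}
This is the system of Theorem~\ref{thm:four}. For $m=2$, with $X=a+b/2$ and $Y=\bar a+a/2$,
\begin{equation}\label{eq:m2}
\begin{aligned}
R(a,b)&=(e^{i\pi\alpha}a,\,e^{3i\pi\alpha}b),& L(a,b)&=\tfrac13\big(i(X+Y),\,X-Y\big),\\
v(\vartheta)&=(e^{i\pi\vartheta},\,e^{3i\pi\vartheta}),& g(\vartheta)&=\tfrac1\pi\arg\big(1+\tfrac12e^{2\pi i\vartheta}\big)\in[-\tfrac16,\tfrac16].
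\end{aligned}
\end{equation}
Here $|L(a,b)|^2=\frac29(|X|^2+|Y|^2)\le\frac79(|a|^2+|b|^2)$, so $\|L\|<1$. In both instances we set
\[
S_k(\vartheta)=\sum_{j=0}^{k-1}g(\vartheta+j\alpha),\qquad D(k)=\sup_\vartheta|S_k(\vartheta)| .
\]
The first proposition reduces stability to the size of $D$, and the second controls that size.

\begin{prop}\label{prop:reduce}
Consider \eqref{eq:sys}, \eqref{eq:crit} and \eqref{eq:constr}, with either \eqref{eq:m1} or \eqref{eq:m2}.
\begin{enumerate}[a)]
\item If $E^\sigma_\Sc(t)=o(t)$ and $E^\sigma_\Sc(k+1)<2D(k)$ for some $k\in\N$, then the system is strongly ISS over $\Sc$.
\item If $D$ is unbounded, there is $\gamma\in\Fc(2)$, with dwell times in the range of $\frac12+g$, such that
\begin{equation}\label{eq:count}
|n-2t|\le2D(n)+2\qquad\text{whenever }n=n^\gamma_{(s,s+t]},
\end{equation}
and for which there is an unbounded zero-input solution $x_*$ satisfying
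\begin{equation}\label{eq:xstar}
|x_*(t)|=\exp\big(c(n^\gamma_{(0,t]}-2t)\big)\,|x_*(0)| .
\end{equation}
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:dioph}
\begin{enumerate}[a)]
\item In case \eqref{eq:m1}, $D$ is unbounded for every irrational $\alpha$.
\item In case \eqref{eq:m2}, for every modulus $\omega$ there is an irrational $\alpha$ such that $D(k)\le18\,\omega(k)$ for all $k$, and $D(k)\ge\omega(k+1)/10$ for infinitely many $k$.
\end{enumerate}
\end{prop}

Part a) is classical \citep{Hec22,Ost22}, and we include a short proof. Part b) is a quantitative use of the familiar small-divisor mechanism for analytic functions over rotations \citep[see][]{Fur61}.

\begin{pf}[Proof of Theorems~\ref{thm:four} and~\ref{thm:eight}]
The excess of $\Ac^\sigma(N,2)$ is bounded, so Theorem~\ref{thm:four} follows from Propositions~\ref{prop:reduce} and~\ref{prop:dioph}a).

For Theorem~\ref{thm:eight}, use \eqref{eq:m2} with $\alpha$ from Proposition~\ref{prop:dioph}b). Under the hypothesis of a), the excess is $o(t)$, and $E^\sigma_\Sc(k+1)\le\omega(k+1)/6<2D(k)$ for some large $k$. Hence Proposition~\ref{prop:reduce}a) applies. The sequence of Proposition~\ref{prop:reduce}b) has dwell times in $[1/3,2/3]$. For $t\ge1$, it therefore has at most $4t$ impulses in any interval of length at most $t$. By \eqref{eq:count}, $E^\pm_\gamma(t)\le36\,\omega(4t)+2\le150\,\omega(t)$.
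\end{pf}

\begin{pf}[Proof of Corollary~\ref{cor:main}]
Part a) follows from Lemma~\ref{lem:classes}ii) and Theorem~\ref{thm:eight}.

For b), choose an increasing sequence $T_N\ge\max\{1,G(N)e^{|c|N}\}$. The modulus
\[
\omega(t)=1+\sum_{k\ge1}\min\big\{1,\ 2^{-k}t/T_{(k+1)^2}\big\}
\]
satisfies $\omega(T_N)\le\sqrt N+1$. The corresponding system of Theorem~\ref{thm:eight} is strongly ISS over every $\Ac^\sigma(N,2)$, because $\omega$ is unbounded. Take $\gamma$ and $x_*$ from its proof. Let $\gamma_N$ agree with $\gamma$ on $(0,T_N]$ and continue with the times $T_N+j/2$, $j\ge1$. Both excesses of $\gamma_N$ are at most $150\,\omega(T_N)+1$, which is at most $N$ for large $N$.

Start from $x(0)=0$, and apply $u=x_*/|x_*|$ outside $\gamma_N$ and $u=0$ on $\gamma_N$. Then
\[
x(T_N)=x_*(T_N)\int_0^{T_N}\frac{ds}{|x_*(s)|}.
\]
By \eqref{eq:xstar}, $\chi(1)\ge|x(T_N)|\ge T_Ne^{-|c|N}\ge G(N)$.
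\end{pf}

Theorem~\ref{thm:plane} relies on the next proposition, which holds in any dimension. It combines the quasi-multiplicativity of irreducible matrix families \citep{Fen09} with the usual construction of extremal norms \citep{Bar88}.

\begin{prop}\label{prop:norm}
Let \eqref{eq:sys} be strongly ISS over $\Ac^\sigma(N,\rho)$ for every $N$. Suppose that $J\ne0$ and that $A$ and $J$ have no common invariant subspace other than $\{0\}$ and $\R^d$. Then there are a norm $V$ and $c\in\R$, with $\sigma c\ge0$, such that
\[
V(e^{At}x)\le e^{-c\rho t}V(x),\qquad V(Jx)\le e^cV(x)\qquad\text{for all }x\in\R^d,\ t\ge0 .
\]
\end{prop}

When $c\ne0$, these rates satisfy the inequality of \citet{MHF} with equality. In the plane, first-order optimality conditions confine the trajectories that attain these bounds to finitely many directions at a positive proportion of their jumps. This produces cycles, from which we assemble nondecaying sequences with bounded excess. The use of optimality conditions follows the variational approach to switched systems surveyed by \citet{Mar06}.

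\subsection{Remaining proofs: the constructions}

The next two lemmas apply to both \eqref{eq:m1} and \eqref{eq:m2}.

\begin{lem}\label{lem:lossless}
\begin{enumerate}[i)]
\item $K(\frac12+g(\vartheta))\,v(\vartheta)=v(\vartheta+\alpha)$ for every $\vartheta$.
\item If $k\ge3$ and $(s_0,\dots,s_{k-1})$ is lossless, there are $\vartheta\in\R$ and integers $\nu_j\ge0$ such that $s_j=\frac12+g(\vartheta+j\alpha)+\nu_j$ for all $j$.
\end{enumerate}
\end{lem}
\begin{pf}
We have $|K(s)v|=|v|$ if and only if $e^{\Omega s}B_+v=(Qv,e^{2\pi is}\overline{Lv})$ lies in the range of $B_-$. Since $Q$ is invertible, this vector must then equal $B_-v$. Thus
\begin{equation}\label{eq:keep}
|K(s)v|=|v|\iff Lv\in e^{i\pi s}\R^m,\qquad\text{and in that case }K(s)v=Rv .
\end{equation}
Direct calculation gives $Rv(\vartheta)=v(\vartheta+\alpha)$ and
\[
Lv(\vartheta)=e^{i\pi\vartheta}/\sqrt2\quad(m=1),\qquad
Lv(\vartheta)=\tfrac23\,i\big(1+\tfrac12e^{2\pi i\vartheta}\big)(\cos\pi\vartheta,\sin\pi\vartheta)\quad(m=2).
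\]
In both cases, $Lv(\vartheta)\in e^{i\pi s}\R^m$ exactly when $s\equiv\frac12+g(\vartheta)\pmod 1$. This proves i).

For ii), take $v\neq0$ with $|K(\bs)v|=|v|$. By \eqref{eq:keep}, $LR^jv\in e^{i\pi s_j}\R^m$ for $0\le j<k$. Since $s_j\ge0$ and $\frac12+g$ takes values in $[0,1)$, it suffices to show that $v$ is a positive multiple of some $v(\vartheta)$. This is clear for $m=1$.

For $m=2$, the two components of $L(a,b)$ lie on a common real line only if
\[
0=\operatorname{Im}\big(i(X+Y)\overline{(X-Y)}\big)=|X|^2-|Y|^2=\tfrac14(|b|^2-|a|^2)+\operatorname{Re}(\bar ab-a^2).
\]
Write $v=(a,b)$ and apply this to $R^jv$. We obtain
\[
\tfrac14(|b|^2-|a|^2)+\operatorname{Re}\big(e^{2\pi ij\alpha}(\bar ab-a^2)\big)=0,\qquad j=0,1,2.
\]
Three distinct points of a circle are not collinear, so $\bar ab=a^2$ and $|a|=|b|$. Hence $a=|a|e^{i\pi\vartheta}$ and $b=|a|e^{3i\pi\vartheta}$ for some $\vartheta$.
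\end{pf}

\begin{lem}\label{lem:sums}
Let $\sigma\in\{+,-\}$.
\begin{enumerate}[i)]
\item $D(k)=o(k)$.
\item If $0\le r<D(k)$, then $-\sigma S_k>r$ on some open interval. Moreover, there is $k_0$ such that every $\vartheta$ satisfies $-\sigma S_k(\vartheta+j\alpha)>r$ for some $0\le j\le k_0$.
\item If $D$ is unbounded, there is $\vartheta\notin\Z+\alpha\Z$ with $\sup_k\big(-\sigma S_k(\vartheta)\big)=\infty$.
\end{enumerate}
\end{lem}
\begin{pf}
i) This is Weyl's equidistribution theorem, uniformly in $\vartheta$. The averages of a trigonometric polynomial along the rotation converge uniformly to its mean, and $g$ lies between trigonometric polynomials whose means are arbitrarily close to zero.

ii) Since $S_k$ is right-continuous, either $S_k>r$ or $S_k<-r$ on some open interval. The function $g$ is odd outside $\Z$, so $S_k(-\vartheta-(k-1)\alpha)=-S_k(\vartheta)$ except for finitely many $\vartheta$ modulo $1$. Thus both signs occur on open intervals. The last claim holds because finitely many translates of an open interval by $0,-\alpha,-2\alpha,\dots$ cover $\R/\Z$.

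iii) Let $r>0$ and let $U\subset\R/\Z$ be an open arc. Choose $j_0$ so that the arcs $U+j\alpha$, $0\le j\le j_0$, cover $\R/\Z$. By ii), there are $k$ and an open arc $U'$ on which $-\sigma S_k>r+j_0$. For some $j\le j_0$ the open set $U\cap(U'-j\alpha)$ is nonempty, and $-\sigma S_{j+k}>r$ on it because $|g|\le1/2$. Hence $\{\vartheta:\sup_k(-\sigma S_k(\vartheta))>r\}$ has dense interior. Since $\Z+\alpha\Z$ is countable, Baire's theorem completes the proof.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:reduce}]
a) Write $E=E^\sigma_\Sc$. Let $\Bc_\ell\subset\R_{\ge0}^\ell$ be the closure of the set of $\ell$-tuples of consecutive dwell times of sequences in $\Sc$. For any tuple $\bs$, put $\Delta(\bs)=\sum_j(1-2s_j)$. If $\bs'$ consists of $k$ consecutive entries of an element of $\Bc_\ell$ and their sum is at most $k$, then passing to the limit in the definition of $E$ gives
\begin{equation}\label{eq:run}
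\sigma\Delta(\bs')\le E(k+1).
\end{equation}
Apply Lemma~\ref{lem:sums}ii) with $r=E(k+1)/2$, and let $\ell=p(k_0+k)$. By Lemma~\ref{lem:sums}i), we can fix the integer $p\ge3$ so large that $D(\ell)\le p-1$.

Suppose that $\bs\in\Bc_\ell$ is lossless, and represent it as in Lemma~\ref{lem:lossless}ii). Split its indices into $p$ groups of $k_0+k$ consecutive indices. Each group contains a run $j,\dots,j+k-1$ with $-2\sigma S_k(\vartheta+j\alpha)>E(k+1)$. If $\nu_j=\dots=\nu_{j+k-1}=0$, the corresponding entries have sum at most $k$ and $\Delta=-2S_k(\vartheta+j\alpha)$, which violates \eqref{eq:run}. Therefore $\sum_j\nu_j\ge p$, and
\[
\Delta(\bs)=-2S_\ell(\vartheta)-2\sum_j\nu_j\le2D(\ell)-2p\le-2 .
\]
The compact set $\{\bs\in\Bc_\ell:\Delta(\bs)\ge-1\}$ thus has no lossless element, so $\|K(\bs)\|\le e^{-\delta}$ on it for some $\delta>0$. Let $\eta=\min\{|c|/2,\ \delta/(\ell+1)\}$. Then
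\begin{equation}\label{eq:block}
\|K(\bs)\|\le e^{-\eta(\Delta(\bs)+1)}\qquad\text{for all }\bs\in\Bc_\ell .
\end{equation}
Indeed, this is trivial if $\Delta(\bs)<-1$, and otherwise it follows from $\Delta(\bs)\le\ell$.

Now let $\gamma\in\Sc$, $n=n^\gamma_{(s,s+t]}$ and $\Delta=n-2t$. If $n\ge1$ and $s_1,\dots,s_{n-1}$ are the dwell times between these $n$ impulses, then
\[
\Phi_\gamma(s+t,s)=e^{c\Delta}\,e^{\Omega r'}B_+K(s_{n-1})\cdots K(s_1)RB_-^\top e^{\Omega r''}
\]
for some $r',r''\ge0$. These dwell times contain at least $n/\ell-1$ disjoint blocks of length $\ell$, whose values $\Delta(\bs)$ add up to at least $\Delta-\ell$. By \eqref{eq:block},
\[
\|\Phi_\gamma(s+t,s)\|\le\exp\big(\Lambda(t,n)+\eta(\ell+1)\big),\qquad \Lambda(t,n)=(c-\eta)(n-2t)-\eta n/\ell .
\]
The bound also holds for $n=0$. Since $c-\eta$ has the sign $\sigma$, both terms of $\Lambda$ are nonpositive on the cone of Lemma~\ref{lem:classes}iii), and they vanish together only at the origin. That lemma and Lemma~\ref{lem:exp} give strong ISS.

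b) Take $\vartheta$ from Lemma~\ref{lem:sums}iii), and set $\tau_k=k/2+S_k(\vartheta)$ for $k\ge0$. The differences $\tau_{k+1}-\tau_k=\frac12+g(\vartheta+k\alpha)$ lie in $(0,1)$, and $\tau_k\to\infty$. Hence $\gamma=\{\tau_k\}_{k\ge1}\in\Gamma$. If $\tau_j\le s<\tau_{j+1}$ and $n=n^\gamma_{(s,s+t]}$, then $t$ differs by less than $1$ from $\tau_{j+n}-\tau_j=n/2+S_n(\vartheta+j\alpha)$. This proves \eqref{eq:count}, and $\gamma\in\Fc(2)$ follows from $D(n)=o(n)$.

By Lemma~\ref{lem:lossless}i), the zero-input solution with $x_*(0)=B_+v(\vartheta)$ satisfies
\[
x_*(\tau_k)=e^{-2cS_k(\vartheta)}B_+v(\vartheta+k\alpha).
\]
It is unbounded by the choice of $\vartheta$, and it satisfies \eqref{eq:xstar} because $e^{\Omega s}$ is orthogonal.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:dioph}]
For $q\ne0$, the $q$-th Fourier coefficient of $S_k$ has absolute value
\begin{equation}\label{eq:fourier}
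|\hat g(q)|\,\frac{|\sin\pi kq\alpha|}{|\sin\pi q\alpha|}.
\end{equation}

a) Here $|\hat g(q)|=1/(2\pi|q|)$. Suppose that $D\le D_0$. Apply Bessel's inequality to finitely many frequencies $\pm q$ and average over $k$. Since $\sin^2\pi kq\alpha$ has mean $1/2$, we obtain $\sum_{q\ge1}(2\pi q\sin\pi q\alpha)^{-2}\le D_0^2$. This is impossible, because $q\langle q\alpha\rangle<1$ for infinitely many $q$.

b) Expanding the logarithm gives $g(\vartheta)=\sum_{q\ge1}(-1)^{q-1}a_q\sin2\pi q\vartheta$, with $a_q=1/(\pi q2^q)$. We construct a continued fraction $\alpha=[0;p_1,p_2,\dots]$ with all $p_j\ge2$. Its denominators are $q_{-1}=0$, $q_0=1$ and $q_{j+1}=p_{j+1}q_j+q_{j-1}$. They satisfy \citep{Khi64}
\[
\frac1{2q_{j+1}}<\langle q_j\alpha\rangle<\frac1{q_{j+1}},\qquad \langle q\alpha\rangle\ge\langle q_j\alpha\rangle\quad\text{for }1\le q<q_{j+1}.
\]
The quotient of sines in \eqref{eq:fourier} is at most $\min\{k,1/(2\langle q\alpha\rangle)\}$. Grouping the frequencies $q_j\le q<q_{j+1}$, we get
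\begin{equation}\label{eq:Dupper}
D(k)\le2\sum_{j\ge0}a_{q_j}\min\{k,q_{j+1}\}.
\end{equation}

We choose the $p_j$ recursively. The index $0$ is declared resonant. An index $j\ge1$ is resonant if $\omega(q_j)\ge2\omega(q_{j'+1})$, where $j'$ is the last resonant index before $j$. If $j$ is not resonant, put $p_{j+1}=2$. If $j$ is resonant, let $p_{j+1}$ be the least integer $\ge2$ for which $a_{q_j}q_{j+1}\ge\omega(q_{j+1})$. Such an integer exists because $\omega(t)=o(t)$. Since $\omega$ is unbounded, there are infinitely many resonant indices $j_1<j_2<\cdots$.

Write $b_i=a_{q_{j_i}}$ and $t_i=q_{j_i+1}$. Minimality of $p_{j_i+1}$, together with $3qa_q\le2^{-q}\le1\le\omega$, gives the first of the following relations, and the others hold by construction:
\[
\omega(t_i)\le b_it_i\le2\omega(t_i),\qquad \omega(t_{i+1})\ge2\omega(t_i),\qquad b_{i+1}\le b_i/2 .
\]
For nonresonant $j$ we have $q_{j+1}\le3q_j$, so these indices contribute at most $\sum_j2^{-q_j}\le1$ to the sum in \eqref{eq:Dupper}. The resonant indices with $t_i\le k$ contribute at most $\sum_{t_i\le k}2\omega(t_i)\le4\omega(k)$. If $i$ is the first index with $t_i>k$, the remaining ones contribute at most
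\[
2b_ik\le4k\,\omega(t_i)/t_i\le4\omega(k).
\]
Therefore $D(k)\le2+16\,\omega(k)\le18\,\omega(k)$.

For the lower bound, let $q=q_{j_i}$ and $k=\lfloor t_i/2\rfloor$, so that $t_i/3\le k\le t_i-1$. Then $k\langle q\alpha\rangle<1/2$, and the quotient of sines in \eqref{eq:fourier} is at least $2k/\pi$. Since $|\hat g(q)|=b_i/2$ and $D(k)$ bounds every Fourier coefficient of $S_k$,
\[
D(k)\ge\frac{b_ik}{\pi}\ge\frac{\omega(t_i)}{3\pi}\ge\frac{\omega(k+1)}{10}.
\]
This holds for every $i$, and $t_i\to\infty$.
\end{pf}

\subsection{Remaining proofs: the planar case}

Throughout this subsection, \eqref{eq:sys} is strongly ISS over $\Ac^\sigma(N,\rho)$ for every $N$.

A \emph{word} is a tuple $w=(s_0,\dots,s_n)\in\R_{\ge0}^{n+1}$, $n\ge0$, read as flows of durations $s_j$ separated by $n$ jumps. We set
\[
P_w=e^{As_n}J\cdots Je^{As_0},\quad n_w=n,\quad t_w=\sum_js_j,\quad |w|=t_w+n_w,\quad \Delta_w=n_w-\rho t_w .
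\]
Words can be concatenated. They can also be cut into subwords at any point, including between simultaneous jumps. A \emph{burst} is a maximal group of simultaneous jumps. The words with $|w|\le T$ form a compact set, namely a finite disjoint union of simplices.

\begin{lem}\label{lem:words}
For every $N$ there are $M,\lambda>0$ such that $\|P_w\|\le Me^{-\lambda|w|}$ for every word $w$ all of whose subwords satisfy $\sigma\Delta\le N$. In particular, $Je^{A/\rho}$ is Schur stable, $A$ is Hurwitz if $\sigma=+$, and $J$ is Schur stable if $\sigma=-$.
\end{lem}
\begin{pf}
Add a small $\varepsilon>0$ to each entry of $w$, and continue after its end with impulses of period $1/\rho$. The resulting sequence lies in $\Ac^\sigma(N+2,\rho)$. Apply Lemma~\ref{lem:exp} and let $\varepsilon\to0$. The last claims follow by repeating the words $(1/\rho,0)$, $(1)$ and $(0,0)$, respectively.
\end{pf}

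\begin{pf}[Proof of Proposition~\ref{prop:norm}]
The matrices $P_w$ span the unital algebra generated by $A$ and $J$. Each $P_w$ is analytic in the entries of $w$, so this algebra is already spanned by the matrices of a finite set $\mathcal U$ of words with flow time at most $1/(2\rho)$. If $X$ and $Y$ are nonzero matrices, irreducibility gives $XP_uY\ne0$ for some $u\in\mathcal U$. By compactness, there is $\kappa>0$ such that
\begin{equation}\label{eq:qm}
\max_{u\in\mathcal U}\|XP_uY\|\ge\kappa\|X\|\|Y\|\qquad\text{for all }X,Y\in\R^{d\times d}.
\end{equation}
Let $\Delta_0=\max_{u\in\mathcal U}|\Delta_u|$. To each word with $P_w\ne0$ assign the point $z_w=(\sigma\Delta_w+\Delta_0,\ \log(\kappa\|P_w\|))$.

No sum $z_{w_1}+\dots+z_{w_p}$ lies in the quadrant $(-\infty,0)\times(0,\infty)$. Otherwise, concatenate $w_1,\dots,w_p$ cyclically, and insert at each junction a word of $\mathcal U$ chosen by \eqref{eq:qm}. The norms of the products after whole rounds tend to infinity. Each round has $\sigma\Delta<0$ and bounded length, so $\sigma\Delta$ is bounded above on all subwords. This contradicts Lemma~\ref{lem:words}.

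By rational approximation, the convex cone generated by the points $z_w$ also misses this open quadrant. Separating the two sets gives $\mu,\nu\ge0$, not both zero, such that
\[
\nu\log(\kappa\|P_w\|)\le\mu(\sigma\Delta_w+\Delta_0)\qquad\text{whenever }P_w\ne0 .
\]
If $\nu=0$, then $\sigma\Delta_w\ge-\Delta_0$ for all such words. For $\sigma=+$ this fails for long flows. For $\sigma=-$ it also fails, since \eqref{eq:qm} provides nonzero products $JP_{u_k}J\cdots P_{u_1}J$, and these have $\Delta\ge k/2$. Hence $\nu>0$.

With $c=\sigma\mu/\nu$, the matrices $e^{-c\Delta_w}P_w$ are uniformly bounded. The norm $V(x)=\sup_we^{-c\Delta_w}|P_wx|$ has the required properties.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:plane}]
Let $\Sc$ be a uniform subset of $\Fc^\sigma(\rho)$.

Suppose first that $A$ and $J$ have a common eigenvector in $\CC^d$, as they do when $d=1$. Then both are upper triangular in some complex basis, with diagonal entries $a_i$ and $b_i$. Consider the form $t\operatorname{Re}a_i+n\log|b_i|$, where $|b_i|$ is replaced by a small positive number if it vanishes. By Lemma~\ref{lem:words}, this form is negative on both edges of the cone in Lemma~\ref{lem:classes}iii). The diagonal entries of $\Phi_\gamma(s+t,s)$ are therefore $O(e^{-\lambda(t+n)})$, uniformly over $\Sc$, where $n=n^\gamma_{(s,s+t]}$. By variation of constants, the off-diagonal entry is $O((t+n)e^{-\lambda(t+n)})$. Lemma~\ref{lem:exp} gives strong ISS.

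From now on, $d=2$ and there is no common complex eigenvector. Then neither $A$ nor $J$ is scalar, and every matrix that commutes with both is scalar. Take $V$ and $c$ from Proposition~\ref{prop:norm}, and put
\[
\hat A=A+c\rho I,\qquad \hat J=e^{-c}J,\qquad \hat P_w=e^{-c\Delta_w}P_w .
\]
In the operator norm induced by $V$, we have $\|\hat P_w\|_V\le1$. Call $w$ lossless if equality holds. Subwords of lossless words are lossless.

By Lemma~\ref{lem:classes}ii), after adding a constant, there is a modulus $\omega\ge E^\sigma_\Sc+1$. Call a word \emph{admissible} if all its subwords $w'$ satisfy $\sigma\Delta_{w'}\le\omega(t_{w'})$. This is a closed condition, and it holds for the words cut from sequences in $\Sc$. Assume, for a contradiction, that the system is not strongly ISS over $\Sc$.

\smallskip
\emph{Step 1: long lossless words.} We show that for each $\ell\in\N$ there is an admissible lossless word $W_\ell$ with $\ell\le|W_\ell|\le\ell+1$, which satisfies $\sigma\Delta_{W_\ell}\ge-1$ if $c\ne0$.

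By Lemma~\ref{lem:exp}, there are arbitrarily long admissible words $w$ with $\|P_w\|\ge1/2$. Cut such a word into pieces $w_1,\dots,w_p$ with lengths in $[\ell,\ell+1]$ and a shorter remainder. Let $\varepsilon_j=-\log\|\hat P_{w_j}\|_V\ge0$. As $p\to\infty$ with $\ell$ fixed,
\[
0\le\sum_j\varepsilon_j\le|c|\sum_j\sigma\Delta_{w_j}+O(1)\le|c|\,\omega(p(\ell+1))+O(1)=o(p).
\]
If $c\ne0$, this also shows that $\sum_j\sigma\Delta_{w_j}$ is bounded below. Each term is at most $\omega(\ell+1)$, so a fixed positive proportion of the pieces have $\sigma\Delta_{w_j}\ge-1$. We can therefore select pieces with $\varepsilon_j\to0$ that also satisfy this inequality when $c\ne0$. Any limit point of the selected pieces serves as $W_\ell$.

Admissibility, applied to a subword and to the parts before and after it, shows that every subword of $W_\ell$ satisfies
\begin{equation}\label{eq:small}
\sigma\Delta\le\omega(\ell+1),\qquad\text{and}\qquad|\Delta|\le2\omega(\ell+1)+1\ \text{ if }c\ne0 .
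\end{equation}

\smallskip
\emph{Step 2: each direction is visited rarely.} Let $V^*$ be the dual norm of $V$. Choose $x,y$ with $V(x)=V^*(y)=1$ and $y^\top\hat P_{W_\ell}x=1$. At a cut of $W_\ell$ into an initial part $w'$ and a final part $w''$, define the state $\xi=\hat P_{w'}x$ and the costate $\zeta=\hat P_{w''}^\top y$. Then $\zeta^\top\xi=1$, so $V(\xi)=V^*(\zeta)=1$. The word $W_\ell$ maximizes $y^\top\hat P_wx$. Differentiating with respect to a positive entry of $W_\ell$ gives
\begin{equation}\label{eq:stat}
\zeta^\top\hat A\xi=0\quad\text{along each flow of positive duration, endpoints included.}
\end{equation}

A \emph{marker} is a line $Z\subset\R^2$ through the origin, labelled either ``state'' or ``costate''. It is \emph{visited} at a cut if $\xi\in Z$ or $\zeta\in Z$, according to its label. A \emph{cycle} of the marker is a word $w$ with $n_w\ge1$ such that $\hat P_w$, respectively $\hat P_w^\top$, equals $\pm I$ on $Z$. Concatenations of cycles of one marker are again cycles. So is the subword between two visits at the ends of different bursts.

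All cycles of a marker have $\Delta$ of the same strict sign, and this sign is $\sigma$ if $c=0$. To see this when $c=0$, note that repeating a cycle with $\sigma\Delta\le0$ contradicts Lemma~\ref{lem:words}. When $c\ne0$, suppose that there are cycles $w,w'$ with $\Delta_w\le0\le\Delta_{w'}$. Append $w$ whenever the running total of $\Delta$ is positive, and $w'$ otherwise. Then $\Delta$ stays bounded on all subwords, and the products $P=e^{c\Delta}\hat P$ do not tend to zero. This again contradicts Lemma~\ref{lem:words}.

By compactness, for each $T$ there is $\delta_T>0$ such that the cycles of the marker with length at most $T$ have $|\Delta|\ge\delta_T$. Suppose that the marker is visited at the ends of $p_\ell$ bursts of $W_\ell$. At most $(\ell+1)/T$ of the cycles between consecutive visits are longer than $T$. Applying \eqref{eq:small} to the subword between the first and last visits gives
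\[
\delta_T\big(p_\ell-1-(\ell+1)/T\big)\le2\omega(\ell+1)+1 .
\]
Since $T$ is arbitrary, $p_\ell=o(\ell)$ for every marker.

We also record that
\begin{equation}\label{eq:excl}
\hat J^k=I\text{ for some }k\ge1\quad\Longrightarrow\quad\hat A\text{ is Hurwitz.}
\end{equation}
Indeed, $e^{\hat At}$ is bounded for $t\ge0$. If $\hat A$ is not Hurwitz, it has an eigenvalue on the imaginary axis, so $e^{\hat As}=I$ on some line for some $s>0$. The products $\hat J^k$ and $\hat J^ke^{\hat Ajs}$, with $j$ large, then give cycles of one marker with opposite signs of $\Delta$.

\smallskip
\emph{Step 3: there are many nontrivial bursts.} Call a burst of $k$ jumps \emph{trivial} if $\hat J^k$ is scalar. In a lossless word this means $\hat J^k=\pm I$. We show that $W_\ell$ has at least $\kappa_0\ell$ nontrivial bursts, for some $\kappa_0>0$ and all large $\ell$.

Suppose that no positive power of $\hat J$ equals $I$. Then all bursts of $W_\ell$ are nontrivial. Admissibility bounds the sizes of the bursts if $\sigma=+$, and the durations of the flows if $\sigma=-$, independently of $\ell$. If $c\ne0$, then $n_{W_\ell}$ and $t_{W_\ell}$ both grow linearly in $\ell$ by \eqref{eq:small}, so either bound suffices. If $c=0$, both bounds hold, because $W_\ell$ is lossless and $\hat A=A$ is Hurwitz ($\sigma=+$) or $\hat J=J$ is Schur stable ($\sigma=-$). The claim follows in this case too.

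Suppose instead that some positive power of $\hat J$ equals $I$. By Lemma~\ref{lem:words}, we cannot have both $\sigma=-$ and $c=0$. Hence \eqref{eq:small} gives $\Delta_{W_\ell}\le o(\ell)$, and $t_{W_\ell}$ grows linearly in $\ell$. The nontrivial bursts cut $W_\ell$ into lossless subwords with matrices $\pm e^{\hat At}$. By \eqref{eq:excl}, their flow times $t$ are uniformly bounded. This proves the claim.

\smallskip
\emph{Step 4: nontrivial bursts end at markers.} Since $n_{W_\ell}\le2\ell$, at least $\kappa_0\ell/2-2$ nontrivial bursts have size $k\le4/\kappa_0$ and have flows of positive duration on both sides. Let $\xi$ and $\zeta$ be the state and costate at the end of such a burst.

If $\hat J$ is singular, then $\xi$ lies in its range, which is a line. If $\hat A$ is singular, it has rank one, and \eqref{eq:stat} gives $\xi\in\ker\hat A$ or $\zeta\in\ker\hat A^\top$. If both are invertible, then \eqref{eq:stat} on the two sides of the burst gives
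\[
\zeta^\top\hat A\xi=\zeta^\top\hat J^k\hat A\hat J^{-k}\xi=0 .
\]
Since $d=2$, the state $\xi$ is an eigenvector of $F_k=\hat A^{-1}\hat J^k\hat A\hat J^{-k}$.

We check that $F_k$ is not scalar, so that it has at most two eigendirections. As $\det F_k=1$, it suffices to exclude $F_k=\pm I$. If $F_k=I$, then $\hat J^k$ commutes with $A$ and $J$, and the burst is trivial. If $F_k=-I$, then $\hat A$ is similar to $-\hat A$ and has zero trace. It is invertible and generates a bounded semigroup, so it generates rotations in suitable coordinates. The norm $V$ does not increase along the circular orbits, and hence is a multiple of the Euclidean norm in these coordinates. The matrix $\hat J^k$ anticommutes with $\hat A$, so it is a multiple of a reflection. Its norm is one, so $\hat J^{2k}=I$, which contradicts \eqref{eq:excl}.

In every case there is a finite set of markers, independent of $\ell$, that is visited at the ends of at least $\kappa_0\ell/2-2$ bursts of $W_\ell$. This contradicts Step 2.
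\end{pf}

\section{Examples}\label{sec:examples}

\subsection{Destabilizing impulses}

In Theorem~\ref{thm:four}, take $e^{i\pi\alpha}=(3+4i)/5$. This number is not an algebraic integer, so it is not a root of unity and $\alpha$ is irrational. With $c=\ln2$ we obtain
\[
A=-(\ln4)I+\begin{pmatrix}0&0&0&0\\0&0&0&0\\0&0&0&-2\pi\\0&0&2\pi&0\end{pmatrix},\qquad
J=\frac15\begin{pmatrix}3&-4&3&-4\\4&3&4&3\\3&-4&3&-4\\-4&-3&-4&-3\end{pmatrix}.
\]
The flow halves the norm in half a unit of time, and a jump at most doubles it. The system is strongly ISS under average dwell time $1/2$ with any chatter bound. In particular, it is exponentially stable for every periodic sequence of frequency at most $2$. Yet it has an unbounded zero-input solution for the dwell times $\{\vartheta+k\alpha\}$ with a suitable $\vartheta$, although their i.f. converges uniformly to $2$.

\subsection{Stabilizing impulses}

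Taking $c=-\ln2$ replaces the matrices above by $A+(\ln16)I$ and $J/4$. For any $\delta>0$, the infinite sequences with $|\tau_k-k/2|\le\delta$ for all $k$ have both excesses at most $4\delta+1$. The system is therefore uniformly stabilized by impulses placed anywhere in time windows of an arbitrary fixed width around the instants $k/2$. Some sequence in $\Fc(2)$ nevertheless fails to stabilize it.

\subsection{A planar system without frequency margin}\label{sec:ex-plane}

Let $A=\operatorname{diag}(-2,-3)$ and $J=e\,\Pi$, where $\Pi$ is the orthogonal projection onto the line spanned by $(1,1)$. Then
\[
\Pi e^{As}\Pi=e^{-2s}\,\frac{1+e^{-s}}2\,\Pi .
\]
In $\Ac^+(N,2)$, one of every $N+2$ consecutive dwell times is at least $1/(N+2)$. Hence $\|\Phi_\gamma(s+t,s)\|\le Me^{n-2t-\eta n}$, where $n=n^\gamma_{(s,s+t]}$ and $M,\eta>0$ depend only on $N$. By Lemmas~\ref{lem:classes}iii) and~\ref{lem:exp}, the hypothesis of Theorem~\ref{thm:plane} holds. The system is thus strongly ISS over every uniform subset of $\Fc^+(2)$.

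Now let $\rho>2$, and apply $k$ nearly simultaneous impulses every $k/\rho$ units of time. The multiplier over one period is close to $e^{k(1-2/\rho)}(1+e^{-k/\rho})/2$, which exceeds one for large $k$. Stability is lost at every frequency above $2$, so no sufficient condition that is open in $\rho$ can give the conclusion at $\rho=2$.

\section{Conclusions}\label{sec:concl}

At the critical frequency, eventually uniformly bounded i.f. is a strictly stronger stability requirement than (reverse) average dwell time, even for linear time-invariant systems in dimension four. In dimension eight, every modulus occurs as a stability threshold up to absolute constant factors. The strict inequalities of \citet{MHF} therefore cannot be relaxed to equalities by adding stability over any fixed countable collection of uniform subsets as a hypothesis. For linear time-invariant systems of dimension at most two, the (reverse) average dwell-time classes do suffice. We have not decided whether they suffice in dimension three, nor whether the dimension in Theorem~\ref{thm:eight} can be lowered.

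\end{document}
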